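\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[1]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries A BSDE approach to optimal reinsurance under partial information beyond exponential utility}
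\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study optimal reinsurance for a partially informed insurer whose utility need not be exponential, or even concave. Claims form a marked point process with a possibly unbounded intensity in an arbitrary observation filtration, and contracts range over a compact set. The utility is any nondecreasing $C^1$ (more generally, semiconvex) function on the real line that satisfies an integrability condition. We prove that the value is the unique solution, among semiconvex random fields dominated by martingales, of a Backward Stochastic Differential Equation (BSDE) indexed by the insurer's reinsurance balance. A strategy is optimal if and only if it maximizes the driver along its own path. For exponential utility this contains the main theorem of Brachetta and Ceci. An optimal strategy exists if the utility is concave and the retained losses and premia are convex in the contract. It also exists for every utility in our class once lotteries between two contracts are allowed. Without lotteries, a $C^2$ utility with positive derivative admits an optimal strategy in all our models if and only if its absolute risk aversion is constant.
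\end{abstract}

\noindent\textbf{\textit{Keywords:}} Optimal reinsurance, partial information, general utility, backward stochastic differential equations, semiconvexity.\\
\textbf{\textit{JEL Classification codes:}} G220, C610.\\
\textbf{\textit{MSC Classification codes:}} 93E20, 91G05, 60H15, 60G55.

\section{Introduction}

This paper is concerned with the reinsurance decisions of an insurer who sees her claims, but not the mechanism that generates them, and whose attitude to risk may change with her wealth. The first feature makes the claim intensity a functional of the whole observed history. The second makes the demand for reinsurance depend on past gains and losses. We treat the two together.

Partial information in reinsurance was studied by \cite{LB} for a hidden finite Markov chain. \cite{BC} allowed a general hidden Markov factor and a general one-parameter family of contracts. Their main result (Theorem 3.3 of the arXiv version) identifies the value process through the unique solution of a Backward Stochastic Differential Equation (BSDE) and obtains an optimal strategy by maximizing the driver. It assumes a bounded intensity, a bounded reinsurance premium and an exponential moment of the aggregate claims. Unbounded self-exciting intensities were later treated by \cite{BCCS} and \cite{CC24}. General filtrations, together with a control on the intensity, appear in \cite{CC25}.

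All these papers use exponential utility, and they use it in an essential way: wealth factors out of the problem and a scalar equation remains. Other utilities have been considered in different settings. \cite{BS} work with a Markovian diffusion model. \cite{LM} study proportional reinsurance and investment with concave utility by duality, and relate optimality to the solvability of a forward-backward system.

We extend the theorem of \cite{BC} to every nondecreasing $C^1$ utility on $\R$, and more generally to every semiconvex one, subject to one integrability condition (Assumption \ref{ass:U}). The filtration is arbitrary, and neither the intensity nor the premia need be bounded. The scalar BSDE becomes a family of BSDEs indexed by a real variable and coupled through a derivative and a nonlocal term. The value need not be differentiable in this variable. We show nevertheless that it solves the equation at every point, with the left derivative, and that it is the only solution which is semiconvex and dominated by martingales. We also obtain an exact formula for the loss incurred by any strategy, and hence a necessary and sufficient condition for optimality (Theorem \ref{thm:main}).

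Our equation is a stochastic Hamilton--Jacobi--Bellman equation in the sense of \cite{Peng}. For viscosity solutions of such equations see \cite{Qiu}, and for jump-diffusions see \cite{MDST} and \cite{LiangMeng}. Those works allow diffusive state dynamics, which we do not. We know of no result that covers controlled jumps with a random unbounded compensator in a general filtration. The selection of solutions by semiconvexity goes back to Douglis and Kruzhkov (see \cite{CaSi}). It was carried over to backward stochastic equations by \cite{CS}, which is the closest work on the analytic side. Their Hamiltonian is local, smooth and uniformly convex, their filtration is Brownian, and they follow the $L^1$ argument of Douglis. Our Hamiltonian is nonlocal, may be piecewise linear, and is only measurable in time. We argue instead by letting the premium be paid in small lumps at Poisson times. This device is the upwind Markov chain approximation of \cite{KD}, used here as a method of proof.

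The existence of an optimal strategy turns out to be a separate question. We prove existence for concave utilities and convex contracts, and for all our utilities when the insurer may draw lots between two contracts (Theorem \ref{thm:exist}). In \cite{BC} existence needs no convexity at all. We show that, within our class of models and among $C^2$ utilities with positive derivative, this property characterizes constant absolute risk aversion (Theorem \ref{thm:cara}).

Some restrictions should be kept in mind. Utilities with a concave kink are not covered, and neither are utilities defined only on a half-line. As in \cite{BC}, the surplus earns a constant interest rate and the insurer does not influence the law of the claims.

Section \ref{sec:form} describes the model. Section \ref{sec:bsde} introduces the BSDE and proves existence, verification and uniqueness. Section \ref{sec:opt} constructs optimal strategies. Section \ref{sec:cara} recovers the exponential case and explains what is special about it. The facts on semiconvex functions that we use are proved in the Appendix.

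\section{Problem formulation}\label{sec:form}

\subsection{Model formulation}

Fix a horizon $T>0$ and a complete probability space $(\Omega,\mathcal G,\PP)$. The insurer's information is a filtration $\mathbb F=\{\F_t\}_{t\in[0,T]}$ satisfying the usual conditions. It contains the claim history and may contain other signals, but it need not reveal the factors that drive the claims. Unless we say otherwise, stopping times and martingales refer to $\mathbb F$, stopping times take values in $[0,T]$, and martingales are c\`adl\`ag. We write $\mathcal P$ for the predictable $\sigma$-algebra and $\int_s^t$ for the integral over $(s,t]$. For processes, ``a.e.'' refers to $dt\otimes d\PP$.

Claims occur at stopping times $T_n\in(0,T]\cup\{+\infty\}$, $n\ge1$. These increase strictly while they are finite, and almost surely only finitely many are finite. We put $T_0=0$. The $n$-th claim has an $\F_{T_n}$-measurable mark $Z_n$ in a standard Borel space $(E,\mathcal E)$; usually $E=(0,+\infty)$ and the mark is the claim size. Let
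\[
m(dt,dz)=\sum_{n\ge1}\one_{\{T_n\le T\}}\delta_{(T_n,Z_n)}(dt,dz).
\]

\begin{assumption}\label{ass:claims}
There is a predictable kernel $\nu_t(dz)$ of finite measures on $E$ such that, for every nonnegative $\mathcal P\otimes\mathcal E$-measurable $H$,
\[
\E\int_0^T\!\!\int_E H_t(z)\,m(dt,dz)=\E\int_0^T\!\!\int_E H_t(z)\,\nu_t(dz)\,dt .
\]
\end{assumption}

\begin{example}
In \cite[Section 2]{BC} a hidden Markov process $Y$ determines the intensity $\lambda(t,Y_{t-})$ and the claim size distribution $F_Z(t,Y_{t-},dz)$, and $\mathbb F$ is generated by $m$. There $\nu_t(dz)=\pi_{t-}(\lambda F_Z(dz))$, where $\pi$ is the filter of $Y$. The partially observed contagion model of \cite{BCCS} also satisfies Assumption \ref{ass:claims}. Filtering serves to compute $\nu$ and plays no further role below.
\end{example}

\subsection{Problem statement}

The available contracts form a compact metric space $\Theta$, with a distinguished element $I$ that stands for no reinsurance. Under the contract $u$ the insurer pays a premium at rate $q_t(u)$ and retains the amount $g(z,u)$ of a claim with mark $z$. Thus $g(z,I)$ is the whole claim. She collects premia from her policyholders at rate $c_t$.

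\begin{assumption}\label{ass:contracts}
\leavevmode
\begin{enumerate}
\item The function $g\colon E\times\Theta\to[0,+\infty)$ is measurable and $g(z,u)\le g(z,I)$. If $u_j\to u$, then $g(\cdot,u_j)\to g(\cdot,u)$ in $\nu_t$-measure, for every $(t,\omega)$.
\item The processes $c$ and $q(u)$ are nonnegative and predictable, $q_t(u)$ is continuous in $u$, $q_t(I)=0$, and $\int_0^T(c_t+\max_uq_t(u))\,dt<+\infty$ a.s.
\end{enumerate}
\end{assumption}

\begin{example}\label{ex:contracts}
Let $E=(0,+\infty)$. Proportional reinsurance has $\Theta=[0,1]$ and $g(z,u)=uz$. Excess-of-loss reinsurance has $\Theta=[0,+\infty]$ and $g(z,u)=z\wedge u$. One may also let $\Theta$ be the set of all nondecreasing $1$-Lipschitz functions on $[0,+\infty)$ that vanish at $0$, with locally uniform convergence, and put $g(z,u)=u(z)$.
\end{example}

A strategy is a predictable $\Theta$-valued process, and $\U$ is the set of all strategies. With initial capital $R_0\in\R$ and interest rate $R\ge0$, the terminal wealth is
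\[
X^u_T=R_0e^{RT}+\int_0^Te^{R(T-t)}\bigl(c_t-q_t(u_t)\bigr)dt-\int_0^T\!\!\int_Ee^{R(T-t)}g(z,u_t)\,m(dt,dz).
\]
Given a utility function $U\colon\R\to\R$, the problem is
\begin{equation}\label{eq:problem}
v^*=\sup_{u\in\U}\E\bigl[U(X^u_T)\bigr].
\end{equation}

\subsection{Reduction to the reinsurance balance}

Following \cite{BC}, we compare every strategy with the strategy $I$. The premium and the ceded loss, both valued at time $T$, are
\[
p_t(u)=e^{R(T-t)}q_t(u),\qquad r_t(z,u)=e^{R(T-t)}\bigl(g(z,I)-g(z,u)\bigr).
\]
The \emph{reinsurance balance} over $(s,t]$ is
\[
D^u_{s,t}=-\int_s^tp_v(u_v)\,dv+\int_s^t\!\!\int_Er_v(z,u_v)\,m(dv,dz),\qquad D^u_t=D^u_{0,t}.
\]
Then $U(X^u_T)=\xi(D^u_T)$, where $\xi(x)=U(X^I_T+x)$. Put $\bar p_t=\max_up_t(u)$ and $\bar r_t(z)=e^{R(T-t)}g(z,I)$, and for integers $k\ge1$ define
\[
P_t=\int_0^t\bar p_s\,ds,\qquad C_t=\int_0^t\!\!\int_E\bar r_s(z)\,m(ds,dz),\qquad B^k_t=[-k-P_t,\;k+C_t].
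\]
These intervals increase with $t$, and
\begin{equation}\label{eq:inv}
x\in B^k_s\quad\Longrightarrow\quad x+D^u_{s,t}\in B^k_t\qquad(s\le t,\ u\in\U).
\end{equation}

For a function $\phi\colon\R\to\R$, a compact interval $B$ and $h>0$, we write
\begin{gather*}
\phi[x,y]=\frac{\phi(y)-\phi(x)}{y-x},\qquad
\|\phi\|_B=\sup_B|\phi|+\sup_{x,y\in B,\ x<y}|\phi[x,y]|,\\
\kappa(\phi,B,h)=\sup\bigl\{(\phi[x,y]-\phi[y,w])^+:\ x,w\in B,\ x<y<w\le x+2h\bigr\}.
\end{gather*}
Note that $\kappa(\phi,B,h)\le2\|\phi\|_B$.

\begin{definition}
A function $\phi$ is \emph{semiconvex} if it is locally Lipschitz and $\kappa(\phi,B,h)\to0$ as $h\downarrow0$, for every compact interval $B$.
\end{definition}

No rate of convergence is required. Every $C^1$ function is therefore semiconvex, by the mean value theorem, and so is the sum of a $C^1$ function and a convex function. For locally Lipschitz $\phi$ we set $\partial^-\phi(x)=\limsup_{j\to\infty}\phi[x-1/j,x]$. If $\phi$ is semiconvex, this is the left derivative (Lemma \ref{lem:A}).

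\begin{assumption}\label{ass:U}
The function $U$ is nondecreasing and semiconvex, and $\Xi_k=\|\xi\|_{B^k_T}$ is integrable for every $k$.
\end{assumption}

\begin{example}
Let $U$ be nondecreasing and $C^1$.
\begin{itemize}
\item If $U$ and $U'$ are bounded, as for many S-shaped utilities, Assumption \ref{ass:U} holds in every model.
\item If $U'$ is bounded, it suffices that $\int_0^Tc_t\,dt$, $P_T$ and $C_T$ are integrable. This allows heavy-tailed claims.
\item If $U$ is concave, it suffices that $U(X^I_T-P_T-k)$ and $U(X^I_T+C_T+k)$ are integrable for every $k$. Indeed, the Lipschitz constant of $\xi$ on $B^k_T$ is at most $\xi(-k-P_T)-\xi(-k-1-P_T)$.
\item If $U(x)=1-e^{-\eta x}$ with $\eta>0$, Assumption \ref{ass:U} is equivalent to
\begin{equation}\label{eq:expint}
\E\bigl[e^{\eta(P_T-X^I_T)}\bigr]<+\infty .
\end{equation}
\end{itemize}
\end{example}

Assumptions \ref{ass:claims}--\ref{ass:U} are in force from now on.

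\section{The BSDE approach}\label{sec:bsde}

Let $\sigma$ be a stopping time and let $\zeta$ be $\F_\sigma$-measurable, with $\zeta\in B^k_\sigma$ for some $k$. The value of the problem started at time $\sigma$ with balance $\zeta$ is
\[
V(\sigma,\zeta)=\esssup_{u\in\U}\E\bigl[\xi(\zeta+D^u_{\sigma,T})\mid\F_\sigma\bigr].
\]
We first represent these random variables by one random field in the following class.

\begin{definition}\label{def:S}
A random field $W=\{W_t(x)\}$ belongs to $\Sc$ if $W(x)$ is adapted and c\`adl\`ag for every $x$, and there are martingales $\Lambda^k$, $k\ge1$, such that almost surely, for all $t$ and $k$,
\[
W_t(\cdot)\text{ is semiconvex}\qquad\text{and}\qquad\|W_t\|_{B^k_t}\le\Lambda^k_t .
\]
\end{definition}

The paths of $\Lambda^k$ are bounded. Hence $t\mapsto W_t$ is c\`adl\`ag in $C(\R)$ with the topology of locally uniform convergence. In particular, $W_{t-}=W_t$ for all but countably many $t$.

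\begin{prop}[Bellman's principle]\label{prop:bellman}
There is $J\in\Sc$, called the value field, such that $J_\sigma(\zeta)=V(\sigma,\zeta)$ for all $(\sigma,\zeta)$ as above. For stopping times $\sigma\le\tau$ and $x\in\R$,
\begin{equation}\label{eq:dpp}
\E[J_\sigma(x)]=\sup_{u\in\U}\E\bigl[J_\tau(x+D^u_{\sigma,\tau})\bigr].
\end{equation}
In particular $v^*=\E[J_0(0)]$. Moreover, almost surely and for every $k$,
\begin{equation}\label{eq:unif}
\lim_{h\downarrow0}\ \sup_{t\le T}\kappa(J_t,B^k_t,h)=0 .
\end{equation}
\end{prop}

\begin{proof}
We begin with the classical lattice argument (see \cite{EK}). Two strategies can be pasted after $\sigma$ along any event of $\F_\sigma$. The family defining $V(\sigma,\zeta)$ is thus directed upwards, and its essential supremum commutes with conditional expectations. Concatenating strategies at $\tau$ gives \eqref{eq:dpp} with $V$ in place of $J$. Using $I$ on $(\sigma,\tau]$ gives $V(\sigma,x)\ge\E[V(\tau,x)\mid\F_\sigma]$. Also, for $k\ge|x|$,
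\begin{align*}
\E[V(\sigma,x)-V(\tau,x)]&\le\sup_{u\in\U}\E\bigl|\xi(x+D^u_{\sigma,T})-\xi(x+D^u_{\tau,T})\bigr|\\
&\le\E\bigl[\Xi_k\min\{2,\,P_\tau-P_\sigma+C_\tau-C_\sigma\}\bigr].
\end{align*}
It follows that $\E[V(\sigma_j,x)\mid\F_\sigma]\to V(\sigma,x)$ in $L^1$ whenever $\sigma_j\downarrow\sigma$.

For rational $x$, the supermartingale $V(\cdot,x)$ therefore has a c\`adl\`ag modification $J(x)$, which is dominated by $\Lambda^k_t=\E[\Xi_k\mid\F_t]$. The equality $J_\sigma(x)=V(\sigma,x)$ holds when $\sigma$ takes finitely many values. It extends to every $\sigma$ by approximation from above.

By \eqref{eq:inv}, the function $\phi=\xi(\cdot+D^u_{t,T})$ satisfies on $B^k_t$ the bounds that $\xi$ satisfies on $B^k_T$. A Lipschitz bound is preserved by conditional expectations and by suprema. So is an inequality $\phi[x,y]-\phi[y,w]\le K$, because it can be written as $\phi(y)\le\alpha\phi(x)+(1-\alpha)\phi(w)+\beta K$, where $\alpha\in(0,1)$ and $\beta>0$ depend only on $x,y,w$. With arguments restricted to the rationals, we obtain
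\begin{equation}\label{eq:Jbounds}
\|J_t\|_{B^k_t}\le\Lambda^k_t,\qquad \kappa(J_t,B^k_t,1/j)\le\E\bigl[\kappa(\xi,B^k_T,1/j)\mid\F_t\bigr].
\end{equation}
Since all the processes are right-continuous and $B^k_t$ increases with $t$, these bounds hold for all $t,k,j$ outside one null set. We extend $J_t$ to $\R$ by continuity, which preserves them. By dominated convergence $\kappa(\xi,B^k_T,1/j)\downarrow0$ in $L^1$. Doob's maximal inequality then gives \eqref{eq:unif}, so $J\in\Sc$.

Finally, $J_\sigma(\zeta)=V(\sigma,\zeta)$ holds for rational-valued $\zeta$, by partitioning $\Omega$. It holds in general because both sides are Lipschitz in $\zeta\in B^{k+1}_\sigma$ with constant $\Lambda^{k+1}_\sigma$.
\end{proof}

To define the driver, we need the conditional expectation of a field $W\in\Sc$ just after a claim, given the past and the mark of that claim. We use the construction of \cite[Section III.3c]{JS}. Consider the measure $\mu(d\omega,dt,dz)=\PP(d\omega)\,m(\omega;dt,dz)$. On $\mathcal P\otimes\mathcal E$ it agrees with $\PP(d\omega)\nu_t(dz)dt$. The predictable set $\{t\le T_n\}$ has measure at most $n$, and
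\begin{equation}\label{eq:mubound}
\int\one_{\{t\le T_n\}}\Lambda^k_t\,d\mu=\sum_{j\le n}\E\bigl[\Lambda^k_{T_j}\one_{\{T_j\le T\}}\bigr]\le n\,\E[\Lambda^k_T].
\end{equation}
Take a regular conditional distribution, under $\mu$ and given $\mathcal P\otimes\mathcal E$, of the $C(\R)$-valued map $(\omega,t,z)\mapsto W_t(\omega,\cdot)$. Let $\widehat W_t(\cdot,z)$ be its mean. This is a continuous function, and it depends on $(\omega,t,z)$ in a $\mathcal P\otimes\mathcal E$-measurable way.

The interval $B^k_t(z)=[-k-P_t,\,k+C_{t-}+\bar r_t(z)]$ is $\mathcal P\otimes\mathcal E$-measurable and equals $B^k_t$ $\mu$-a.e. Hence
\begin{equation}\label{eq:hat}
\E\int_0^T\!\!\int_EH_t\,W_t(y_t(z))\,m(dt,dz)=\E\int_0^T\!\!\int_EH_t\,\widehat W_t(y_t(z),z)\,\nu_t(dz)\,dt
\end{equation}
whenever $H$ is bounded, predictable and zero after some $T_n$, and $y$ is $\mathcal P\otimes\mathcal E$-measurable with $y_t(z)\in B^k_t(z)$ on $\{H\ne0\}$. For the same reason, \eqref{eq:mubound} shows that
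\begin{equation}\label{eq:K}
K^k_t=\int_E\sup_{y\in B^k_t(z)}|\widehat W_t(y,z)|\,\nu_t(dz)\qquad\text{satisfies}\qquad\E\int_0^{T\wedge T_n}K^k_t\,dt\le n\,\E[\Lambda^k_T].
\end{equation}
We set $\widehat W_t=0$ on the predictable null set where some $K^k_t$ is infinite. Now define
\begin{align}
G^W_t(x,u)&=\int_E\bigl(\widehat W_t(x+r_t(z,u),z)-\widehat W_t(x,z)\bigr)\,\nu_t(dz),\notag\\
f^W_t(x,u)&=-p_t(u)\,\partial^-W_{t-}(x)+G^W_t(x,u),\qquad F^W_t(x)=\max_{u\in\Theta}f^W_t(x,u).\label{eq:driver}
\end{align}
The first term of $f^W$ is the cost of the contract in units of utility, and the second is its expected benefit.

\begin{definition}
A field $W\in\Sc$ solves the BSDE if for every $x\in\R$ there is a martingale $M(x)$ such that
\begin{equation}\label{eq:BSDE}
W_t(x)=U(X^I_T+x)+\int_t^TF^W_s(x)\,ds-\bigl(M_T(x)-M_t(x)\bigr),\qquad t\in[0,T].
\end{equation}
\end{definition}

\begin{remark}\label{rem:gamma}
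If $\mathbb F$ is generated by $m$, the martingale representation theorem for marked point processes (see \cite[Chapter VIII]{Bre}) gives $dM_t(x)=\int_E\Gamma_t(x,z)\,(m(dt,dz)-\nu_t(dz)dt)$ with $\Gamma(x,\cdot)$ predictable. Comparing jumps shows that $\widehat W_t(x,z)=W_{t-}(x)+\Gamma_t(x,z)$ $\mu$-a.e. So \eqref{eq:BSDE} takes the familiar form of an equation for a pair $(W,\Gamma)$.
\end{remark}

We use the measurable maximum theorem \cite[Theorem 18.19]{AB} in the following form. If a real function on $S\times\Theta$ is measurable in the first variable and continuous in the second, where $S$ is any measurable space, then its maximum over $\Theta$ is measurable and is attained by a measurable map $S\to\Theta$. A \emph{feedback} is a $\mathcal P\otimes\mathcal B(\R)$-measurable map $a_t(x)$ with values in $\Theta$.

\begin{lemma}\label{lem:driver}
Let $W\in\Sc$.
\begin{enumerate}
\item The function $G^W_t$ is jointly continuous, $F^W\ge0$, and there is a feedback $a^W$ such that $F^W_t(x)=f^W_t(x,a^W_t(x))$.
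\item If $W_{t-}=W_t$, then $f^W_t(\cdot,u)$ and $F^W_t$ are left-continuous.
\item Fix $k\ge2$ and put
\[
\tau_n=T\wedge T_n\wedge\inf\{t:P_t+\Lambda^k_t\ge n\},\qquad\Lambda^*_n=\sup_{t\le\tau_n}\Lambda^k_t,\qquad\Phi_t=\bar p_t\Lambda^k_{t-}+2K^k_t .
\]
Almost surely $P_{\tau_n}\le n$, and $\tau_n=T$ for large $n$. The variables $\Lambda^*_n$ and $\int_0^{\tau_n}\Phi_t\,dt$ are integrable, and $|f^W_t(x,u)|\le\Phi_t$ for $x\in B^{k-1}_{t-}$ and $u\in\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Continuity of $G^W_t$ follows from Assumption \ref{ass:contracts}, the finiteness of $K^k_t$ and dominated convergence. We have $f^W_t(x,I)=0$, and $a^W$ is given by the measurable maximum theorem. If $W_{t-}=W_t$, Lemma \ref{lem:A} shows that $f^W_t(\cdot,u)$ is left-continuous, uniformly in $u$. This proves the second statement. The third follows from $\Lambda^*_n\le n+\Lambda^k_{\tau_n}$, from $\int_0^{\tau_n}\bar p_t\Lambda^k_{t-}dt\le n^2$ and from \eqref{eq:K}.
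\end{proof}

\subsection{Existence of a solution to BSDE \eqref{eq:BSDE}}

The derivation of the equation cannot rely on an optimal strategy, since there may be none (see Theorem \ref{thm:cara}). We apply Bellman's principle on a fine partition instead.

\begin{prop}\label{prop:existence}
The value field $J$ solves \eqref{eq:BSDE}.
\end{prop}

\begin{proof}
Each $J_t$ is differentiable outside a Lebesgue null set. By Fubini's theorem, almost every $x\in\R$ has the property that $J_t$ is differentiable at $x$ for a.e.\ $(t,\omega)$. Fix such an $x$, integers $k\ge|x|+2$ and $n\ge1$, and a stopping time $\tau\le\tau_n$. We claim that
\begin{equation}\label{eq:claim}
\E[J_0(x)-J_\tau(x)]=\E\int_0^\tau F^J_s(x)\,ds .
\end{equation}

For $N\ge1$, arrange the times $\tau\wedge(jT/N)$, $0\le j\le N$, and $\tau\wedge T_j$, $1\le j\le n$, in increasing order. We obtain stopping times $0=\sigma_0\le\dots\le\sigma_{N+n}=\tau$ with no claim in any open interval $(\sigma_i,\sigma_{i+1})$. Apply \eqref{eq:dpp} to each pair $\sigma_i\le\sigma_{i+1}$ and add the results. Strategies on the different intervals can be concatenated, so
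\begin{gather*}
\E[J_0(x)-J_\tau(x)]=\sup_{u\in\U}\E[\Sigma_N(u)],\\
\Sigma_N(u)=\sum_i\bigl(J_{\sigma_{i+1}}(x+D^u_{\sigma_i,\sigma_{i+1}})-J_{\sigma_{i+1}}(x)\bigr).
\end{gather*}
For $s\in(\sigma_i,\sigma_{i+1}]$ write $\bar s=\sigma_{i+1}$ and $d_s=\int_{\sigma_i}^sp_v(u_v)dv$. A change of variables along the monotone absolutely continuous path $x-d_s$ gives
\begin{align*}
\Sigma_N(u)={}&-\int_0^\tau p_s(u_s)\,\partial^-J_{\bar s}(x-d_s)\,ds\\
&+\int_0^\tau\!\!\int_E\bigl(J_s(x-d_s+r_s(z,u_s))-J_s(x-d_s)\bigr)\,m(ds,dz).
\end{align*}
Let $\Sigma(u)$ be the same expression with $\bar s$ replaced by $s$ and $d_s$ replaced by $0$. Both expressions are bounded in absolute value by $3n\Lambda^*_n$.

Take any sequence $u^N\in\U$ and let $N\to\infty$. Then $\sup_sd_s\to0$, because $P$ is uniformly continuous, and $\bar s\to s$ from the right. Hence $J_{\bar s}\to J_s$ locally uniformly. By \eqref{eq:unif} and Lemma \ref{lem:A}(3), $\partial^-J_{\bar s}(x-d_s)\to\partial^-J_s(x)$ a.e. The two integrals with respect to $m$ differ by at most $2n\Lambda^*_n\sup_sd_s$. Dominated convergence gives $\E|\Sigma_N(u^N)-\Sigma(u^N)|\to0$. As the sequence was arbitrary,
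\[
\E[J_0(x)-J_\tau(x)]=\sup_{u\in\U}\E[\Sigma(u)]=\sup_{u\in\U}\E\int_0^\tau f^J_s(x,u_s)\,ds,
\]
where the second equality is \eqref{eq:hat}. The last supremum is attained at $u_s=a^J_s(x)$, and \eqref{eq:claim} follows.

An arbitrary $x$ is the increasing limit of points of the kind just considered. Taking $k\ge|x|+3$ and using Lemma \ref{lem:driver}(2)--(3), we obtain \eqref{eq:claim} for every $x$. Given any stopping time $\tau$, apply \eqref{eq:claim} to $\tau\wedge\tau_n$ and let $n\to\infty$. The left side converges by uniform integrability and the right side by monotone convergence. Thus $M(x)=J(x)+\int_0^\cdot F^J_s(x)ds$ is integrable and has the same expectation at all stopping times, so it is a martingale. Since $J_T=\xi$, the proof is complete.
\end{proof}

\subsection{Verification and uniqueness}

The usual verification argument meets two obstacles. There is no smoothness to justify a chain rule for $W_t(x+D^u_t)$. Moreover, the feedback $a^W$ may be discontinuous, and the equation for the balance that it generates may have no solution. Both obstacles disappear if the balance is piecewise constant, so we introduce an auxiliary balance in which the premium is debited in lumps of size $\eps$.

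Let $(\Omega',\PP')$ carry a Poisson random measure $\Pi$ on $(0,T]\times(0,+\infty)$ with Lebesgue intensity, and let $\Eb$ be the expectation under $\PP\otimes\PP'$. Fix $t\in[0,T]$, $x\in\R$, a feedback $a$ and $\eps\in(0,1)$, and put $\delta=\eps^{1/4}$. For $s\ge t$ define
\begin{equation}\label{eq:S}
\begin{aligned}
S_s&=x-\delta+\int_t^s\!\!\int_Er_v(z,u^\eps_v)\,m(dv,dz)-\eps\int_t^s\!\!\int_0^{\infty}\one_{\{\eps w\le p_v(u^\eps_v)\}}\,\Pi(dv,dw),\\
u^\eps_v&=a_v(S_{v-})\quad\text{for }v>t,\qquad u^\eps_v=I\quad\text{for }v\le t .
\end{aligned}
\end{equation}
Call $v>t$ a \emph{candidate time} if $\Pi$ has an atom $(v,w)$ with $\eps w\le\bar p_v$. For fixed $\omega$, the number of candidate times is Poisson with mean $(P_T-P_t)/\eps$, and almost surely none of them is a claim time. Hence \eqref{eq:S} is solved by recursion over finitely many times. For almost every fixed $\omega'$, the candidate times are $\mathbb F$-stopping times, $S$ is $\mathbb F$-adapted and $u^\eps\in\U$. For fixed $\omega$, $S$ is adapted to the filtration of $\Pi$. We denote the true balance by
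\[
x_s=x+D^{u^\eps}_{t,s}.
\]
The initial shift by $\delta$ keeps $S$ to the left of the true balance with high probability.

\begin{lemma}\label{lem:lumps}
Let $W\in\Sc$ solve \eqref{eq:BSDE}. Let $k\ge|x|+5$ and $n\ge1$, and let $\tau\ge t$ be a stopping time with $\tau\le\tau_n$ on $\{\tau>t\}$. For each $\eps$ there is a random time $\rho\in[t,\tau]$ such that
\begin{equation}\label{eq:close}
\PP'(\rho<\tau)\le n\sqrt\eps\quad\PP\text{-a.s.},\qquad x_{s-}-2\delta\le S_{s-}\le x_{s-}\quad\text{for }t<s\le\rho,
\end{equation}
and, as $\eps\to0$,
\begin{equation}\label{eq:lumps}
\Eb[W_\tau(x_\tau)]-\E[W_t(x)]=\Eb\int_t^\rho\bigl(f^W_s(S_{s-},u^\eps_s)-F^W_s(S_{s-})+p_s(u^\eps_s)\gamma_s\bigr)ds+o(1),
\end{equation}
where $\gamma_s=\partial^-W_s(S_{s-})-W_s[S_{s-}-\eps,S_{s-}]$.
\end{lemma}

\begin{proof}
\emph{Step 1: the two balances are close.} We have
\[
N_s:=x_s-\delta-S_s=\eps\int_t^s\!\!\int_0^\infty\one_{\{\eps w\le p_v(u^\eps_v)\}}\bigl(\Pi(dv,dw)-dv\,dw\bigr).
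\]
For fixed $\omega$ this is a $\PP'$-martingale, and its second moment at time $\tau$ is at most $\eps(P_\tau-P_t)\le\eps n$. Put $\rho=\tau\wedge\inf\{s\ge t:|N_s|>\delta\}$. Doob's inequality gives $\PP'(\rho<\tau)\le\eps n/\delta^2$, and \eqref{eq:close} follows. The jumps of $N$ equal $\eps$, which is at most $\delta$. So $x_s-3\delta\le S_s\le x_s$ and $S_s\in B^{k-2}_s$ for $t\le s\le\rho$. Distinguishing the events $\{\rho=\tau\}$ and $\{\rho<\tau\}$, we get
\begin{equation}\label{eq:error}
\Eb\bigl|W_\rho(S_\rho)-W_\tau(x_\tau)\bigr|+\E\bigl|W_t(S_t)-W_t(x)\bigr|\le4\delta\,\E[\Lambda^k_T]+2n\sqrt\eps\,\E[\Lambda^*_n].
\end{equation}

\emph{Step 2: a pathwise decomposition.} Let $\sigma_0=t$, and let $\sigma_j$ be the minimum of $\rho$ and the $j$-th time after $t$ that is a claim time or a candidate time. Since $S$ is constant between these times,
\begin{equation}\label{eq:tele}
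\begin{aligned}
W_\rho(S_\rho)-W_t(S_t)={}&\sum_{j\ge0}\bigl(W_{\sigma_{j+1}}(S_{\sigma_j})-W_{\sigma_j}(S_{\sigma_j})\bigr)\\
&+\sum_{t<s\le\rho}\bigl(W_s(S_s)-W_s(S_{s-})\bigr).
\end{aligned}
\end{equation}
Each term is bounded by $2\Lambda^*_n$. For fixed $\omega$, the expected number of nonzero terms in either sum is at most $1+n+n/\eps$. Both sums are thus absolutely integrable, and we may integrate them term by term, over $\omega$ and $\omega'$ in either order.

\emph{Step 3: expectations.} First fix $\omega'$. If $\zeta\in B^{k-1}_{\sigma_j}$ is $\F_{\sigma_j}$-measurable and takes countably many values, then \eqref{eq:BSDE} and optional sampling give
\[
\E\bigl[W_{\sigma_{j+1}}(\zeta)-W_{\sigma_j}(\zeta)\bigr]=-\E\int_{\sigma_j}^{\sigma_{j+1}}F^W_s(\zeta)\,ds .
\]
Approximate $S_{\sigma_j}$ from below by its dyadic roundings. By Lemma \ref{lem:driver}(2)--(3), the identity also holds for $\zeta=S_{\sigma_j}$. The first sum in \eqref{eq:tele} therefore has expectation $-\Eb\int_t^\rho F^W_s(S_{s-})ds$.

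Still with $\omega'$ fixed, the processes $S_{s-}$, $u^\eps_s$ and $\one_{\{t<s\le\rho\}}$ are $\mathbb F$-predictable. By \eqref{eq:hat}, the claim times contribute $\Eb\int_t^\rho G^W_s(S_{s-},u^\eps_s)ds$ to the second sum.

Now fix $\omega$. Then $W$ is deterministic, and the same three processes are predictable for the filtration of $\Pi$. By the compensation formula for $\Pi$, the candidate times contribute
\[
\Eb\int_t^\rho\frac{p_s(u^\eps_s)}{\eps}\bigl(W_s(S_{s-}-\eps)-W_s(S_{s-})\bigr)ds
=\Eb\int_t^\rho p_s(u^\eps_s)\bigl(\gamma_s-\partial^-W_s(S_{s-})\bigr)ds .
\]
Adding the three contributions and using \eqref{eq:error}, we obtain \eqref{eq:lumps}.
\end{proof}

We apply the lemma twice, first to a given strategy and then to the maximizing feedback.

\begin{prop}[Decomposition along a strategy]\label{prop:decomp}
Let $W\in\Sc$ solve \eqref{eq:BSDE}. For $u\in\U$, $t\in[0,T]$ and $x\in\R$, put $x_s=x+D^u_{t,s}$. Then
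\begin{equation}\label{eq:decomp}
W_t(x)=\E\Bigl[\xi(x_T)+\int_t^T\bigl(F^W_s(x_{s-})-f^W_s(x_{s-},u_s)\bigr)ds\Bigm|\F_t\Bigr].
\end{equation}
\end{prop}

\begin{proof}
Use Lemma \ref{lem:lumps} with $a_s(y)=u_s$. Then $u^\eps=u$ after $t$, and the true balance depends on neither $\eps$ nor $\omega'$. Given $A\in\F_t$, take $\tau=\tau_n\vee t$ on $A$ and $\tau=t$ on the complement.

For $s\le\rho$, \eqref{eq:close} shows that the interval $[S_{s-}-\eps,S_{s-}]$ lies in $[x_{s-}-3\delta,x_{s-}]$. So $|\gamma_s|$ is at most the oscillation of $\partial^-W_s$ on the latter interval, which tends to zero by left-continuity. By Lemma \ref{lem:driver}(2), on $\{s\le\rho\}$ the integrand in \eqref{eq:lumps} differs from $f^W_s(x_{s-},u_s)-F^W_s(x_{s-})$ by a quantity that tends to zero a.e. This quantity is bounded a.e.\ by $6\Phi_s$. Furthermore, $\Eb\int_\rho^\tau\Phi_sds\le n\sqrt\eps\,\E\int_0^{\tau_n}\Phi_sds$. Letting $\eps\to0$, we find
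\[
\E[\one_AW_t(x)]=\E\Bigl[\one_A\Bigl(W_{\tau_n\vee t}(x_{\tau_n\vee t})+\int_t^{\tau_n\vee t}\bigl(F^W_s(x_{s-})-f^W_s(x_{s-},u_s)\bigr)ds\Bigr)\Bigr].
\]
Now let $n\to\infty$. The first term on the right equals $\xi(x_T)$ for large $n$ and is dominated by the uniformly integrable sequence $\Lambda^k_{\tau_n\vee t}$. The integral converges monotonically. This gives \eqref{eq:decomp}.
\end{proof}

\begin{prop}[Uniqueness]\label{prop:unique}
Let $W\in\Sc$ solve \eqref{eq:BSDE}. Then $W=J$ up to indistinguishability. Moreover, the strategies $u^\eps$ defined by \eqref{eq:S} with $a=a^W$ satisfy $\Eb[\xi(x+D^{u^\eps}_{t,T})]\to\E[J_t(x)]$ as $\eps\to0$.
\end{prop}

\begin{proof}
The integrand in \eqref{eq:decomp} is nonnegative, so $W_t(x)\ge J_t(x)$ a.s.

For the converse, use Lemma \ref{lem:lumps} with $a=a^W$ and $\tau=\tau_n\vee t$. The terms $f^W$ and $F^W$ in \eqref{eq:lumps} cancel. By \eqref{eq:A}, $\gamma_s\ge-\kappa(W_s,B^k_s,\eps)$ for $s\le\rho$. Therefore
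\[
\Eb[W_\tau(x_\tau)]\ge\E[W_t(x)]-\E\int_0^{\tau_n}\bar p_s\,\kappa(W_s,B^k_s,\eps)\,ds+o(1).
\]
The integrand is at most $2\bar p_s\Lambda^k_s$, and it tends to zero because $W_s$ is semiconvex. So the expectation of the integral tends to zero. In addition,
\[
\Eb\bigl|W_\tau(x_\tau)-\xi(x_T)\bigr|\le\E\bigl[(\Lambda^k_\tau+\Lambda^k_T)\one_{\{\tau<T\}}\bigr]\le2\,\E\bigl[\Lambda^k_T\one_{\{\tau_n<T\}}\bigr].
\]
The strategy $u^\eps$ does not depend on $n$. Letting first $\eps\to0$ and then $n\to\infty$, we get
\[
\liminf_{\eps\to0}\Eb[\xi(x_T)]\ge\E[W_t(x)].
\]
On the other hand, $u^\eps\in\U$ for almost every $\omega'$, so $\Eb[\xi(x_T)]\le\E[J_t(x)]$. Hence $W_t(x)=J_t(x)$ a.s.\ for every $(t,x)$, and the stated convergence holds. Both fields are right-continuous in $t$ and continuous in $x$, so they are indistinguishable.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
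Let Assumptions \ref{ass:claims}--\ref{ass:U} hold.
\begin{enumerate}
\item The value field $J$ is the unique solution of the BSDE \eqref{eq:BSDE} in $\Sc$, and $v^*=\E[J_0(0)]$.
\item For every $u\in\U$,
\[
v^*-\E[U(X^u_T)]=\E\int_0^T\bigl(F^J_t(D^u_{t-})-f^J_t(D^u_{t-},u_t)\bigr)dt .
\]
In particular, $u$ is optimal for \eqref{eq:problem} if and only if
\begin{equation}\label{eq:max}
f^J_t(D^u_{t-},u_t)=\max_{w\in\Theta}f^J_t(D^u_{t-},w)\qquad\text{a.e.}
\end{equation}
\item The strategies $u^\eps$ defined by \eqref{eq:S} with $t=x=0$ and $a=a^J$ satisfy $\Eb[U(X^{u^\eps}_T)]\to v^*$ as $\eps\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement combines Propositions \ref{prop:bellman}, \ref{prop:existence} and \ref{prop:unique}. The other two are Propositions \ref{prop:decomp} and \ref{prop:unique} with $W=J$ and $t=x=0$.
\end{proof}

\begin{example}[Semiconvexity is needed for uniqueness]
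Let claims of size $1$ arrive at the times of a Poisson process of rate $1$. Take $R=0$, $c=0$, $U(x)=x$, and proportional reinsurance at the fair premium $q_t(u)=1-u$. Then $J_t(x)=x+\E[X^I_T\mid\F_t]$. Put
\[
W_t(x)=J_t(x)+\one_{\{t<T_1\}}\,e^t\bigl(\min\{x,\,T-t-x\}\bigr)^+ .
\]
Since $W=J$ at claim times, $\widehat W=\widehat J$, and \eqref{eq:driver} gives
\[
F^W_t(x)=\one_{\{t\le T_1\}}\,e^t\,\one_{\{(T-t)/2<x\le T-t\}} .
\]
The process $e^t\one_{\{t<T_1\}}$ is a martingale. By the product rule, so is $W(x)+\int_0^\cdot F^W_s(x)ds$, and $W_T=\xi$. Thus $W\ne J$ satisfies \eqref{eq:BSDE} for every $x$. It meets all the requirements of Definition \ref{def:S} except semiconvexity.
\end{example}

\section{The optimal reinsurance strategy}\label{sec:opt}

Condition \eqref{eq:max} is implicit, because the balance depends on the strategy. We now show how to satisfy it. In this section we drop the superscript $J$. Consider the compact set of premia of the maximizing contracts,
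\[
Q_t(x)=\{p_t(u):\ u\in\Theta,\ f_t(x,u)=F_t(x)\}.
\]
Between claims, an optimal balance must solve $-\dot x_t\in Q_t(x_t)$. The hypothesis of the next result is a convexity condition in the spirit of \cite{Fil}. At a kink of $J_t$, however, the graph of $Q_t$ need only be closed under limits from the left. We therefore construct the solution by approximation from that side.

\begin{prop}\label{prop:interval}
Suppose that, for a.e.\ $(t,\omega)$, the set $Q_t(x)$ is an interval for every $x$. Then an optimal strategy exists.
\end{prop}

\begin{proof}
\emph{Step 1: semicontinuity.} Fix $(t,\omega)$ with $J_{t-}=J_t$. We claim that
\begin{equation}\label{eq:semi}
\limsup_{y\to x}\max Q_t(y)\le\max Q_t(x),\qquad\liminf_{y\uparrow x}\min Q_t(y)\ge\min Q_t(x).
\end{equation}
Let $y_j\to x$ and let $u_j$ maximize $f_t(y_j,\cdot)$. Along a subsequence, $u_j\to u$ and $\partial^-J_t(y_j)\to\beta$. Then $u$ maximizes $-\beta p_t(\cdot)+G_t(x,\cdot)$. By Lemma \ref{lem:A}(2), $\beta\ge\beta_0:=\partial^-J_t(x)$, with equality if $y_j\uparrow x$. If $\beta=\beta_0$, then $p_t(u)\in Q_t(x)$. If $\beta>\beta_0$, let $u_0$ maximize $f_t(x,\cdot)$. Adding the two optimality inequalities gives $(\beta-\beta_0)(p_t(u_0)-p_t(u))\ge0$, so $p_t(u)\le\max Q_t(x)$. This proves \eqref{eq:semi}.

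\emph{Step 2: the balance between claims.} For $j\ge1$ define
\[
b^j_t(x)=\sup_{y\in\mathbb Q}\bigl\{p_t(a_t(y))-j\bar p_t|x-y|\bigr\}.
\]
This is predictable, Lipschitz in $x$ with constant $j\bar p_t$, and nonincreasing in $j$. It takes values in $[0,\bar p_t]$. The terms with $|x-y|>1/j$ are nonpositive. Using this fact, and letting $y\uparrow x$ in the supremum, we obtain from \eqref{eq:semi} that
\begin{equation}\label{eq:b}
\min Q_t(x)\le b^j_t(x)\le\sup_{|y-x|\le1/j}\max Q_t(y)
\end{equation}
whenever $J_{t-}=J_t$.

Let $\sigma$ be a stopping time and let $\zeta$ be a finite $\F_\sigma$-measurable variable. Picard iteration gives a unique solution of
\[
x^j_t=\zeta-\frac1j-\int_\sigma^tb^j_s(x^j_s)\,ds,\qquad t\in[\sigma,T],
\]
and this solution is adapted. The difference $h=x^{j+1}-x^j$ satisfies $h_\sigma>0$ and $\dot h\ge-j\bar p\,|h|$, so it stays positive. Hence $x^j$ increases to an adapted limit $x$, with $x_\sigma=\zeta$ and $|x_t-x_s|\le|P_t-P_s|$. In particular $x$ is absolutely continuous, and its derivative has a predictable version. By Fatou's lemma and Lebesgue's differentiation theorem, $-\dot x_t$ lies a.e.\ between the lower and the upper limit of $b^j_t(x^j_t)$. Since $x^j_t\uparrow x_t$, \eqref{eq:semi} and \eqref{eq:b} give
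\[
-\dot x_t\in[\min Q_t(x_t),\,\max Q_t(x_t)]=Q_t(x_t)\qquad\text{a.e.\ on }(\sigma,T].
\]

\emph{Step 3: the strategy.} On $(\sigma,T]$, choose a predictable minimizer $u_t$ of the continuous function
\[
w\mapsto|p_t(w)+\dot x_t|+F_t(x_t)-f_t(x_t,w).
\]
By Step 2 the minimum is zero a.e. Apply this construction successively for $n=0,1,\dots$, with $\sigma=T_n\wedge T$ and $\zeta=D^u_\sigma$, and keep the result on $(\sigma,T_{n+1}\wedge T]$. On that interval $D^u_{t-}=x_t$, so \eqref{eq:max} holds. There are finitely many claims, so this defines $u\in\U$. It is optimal by Theorem \ref{thm:main}.
\end{proof}

The hypothesis of Proposition \ref{prop:interval} can always be enforced by allowing lotteries. These are a form of relaxed control; randomized reinsurance contracts are studied in a static setting by \cite{AC}. On a product extension of $\Omega$, let $\vartheta_1,\vartheta_2,\dots$ be independent and uniform on $[0,1]$. Let $\mathbb F^\circ$ be the usual augmentation of the filtration generated by $\mathbb F$ and the processes $\vartheta_n\one_{\{T_n\le t\}}$.

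The \emph{lottery model} has filtration $\mathbb F^\circ$, marks $(Z_n,\vartheta_n)$ and contracts $(u_1,u_2,\alpha)\in\Theta^2\times[0,1]$. Such a contract costs $\alpha q_t(u_1)+(1-\alpha)q_t(u_2)$. A claim with mark $(z,\vartheta)$ is settled under $u_1$ if $\vartheta\le\alpha$, and under $u_2$ otherwise. The null contract is $(I,I,1)$.

\begin{theorem}\label{thm:exist}
Let Assumptions \ref{ass:claims}--\ref{ass:U} hold.
\begin{enumerate}
\item Suppose that $U$ is concave, that $\Theta$ is a compact convex subset of a metrizable topological vector space, and that $g(z,\cdot)$ and $q_t(\cdot)$ are convex. Then $J_t$ is concave and $C^1$, and an optimal strategy exists.
\item Without further assumptions, the lottery model has the same value field as the original model and admits an optimal strategy.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The map $(x,u)\mapsto\xi(x+D^u_{t,T})$ is concave, and it is nondecreasing in $x$. Hence $J_t$ is concave and nondecreasing, and it is $C^1$ by Lemma \ref{lem:A}(4). Being an average of such functions, $\widehat J_t(\cdot,z)$ is concave and nondecreasing $\mu$-a.e. Since $r_t(z,\cdot)$ is concave and $p_t$ is convex, for a.e.\ $(t,\omega)$ the function $f_t(x,\cdot)$ is concave for all $x$. Its maximizers form a convex set, whose image under the continuous map $p_t$ is an interval. Proposition \ref{prop:interval} applies.

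(2) Up to a null set, an $\mathbb F^\circ$-predictable process becomes $\mathbb F$-predictable when the sequence $(\vartheta_j)$ is fixed, and its restriction to $[0,T_n]$ does not depend on $\vartheta_n$. By Fubini's theorem, $\mathbb F$-martingales remain martingales in $\mathbb F^\circ$, the new compensator is $\nu_t(dz)\,d\vartheta\,dt$, and $\widehat J$ is unchanged. The new retention function is continuous in measure, and $\xi$, $P$ and $C$ are the same as before. So the lottery model satisfies Assumptions \ref{ass:claims}--\ref{ass:U}, and $J$ belongs to its class $\Sc$.

In the lottery model, the function \eqref{eq:driver} evaluated at $J$ is $\alpha f_t(x,u_1)+(1-\alpha)f_t(x,u_2)$. Its maximum is again $F_t(x)$. Thus $J$ solves the BSDE of the lottery model, and by Theorem \ref{thm:main} it is the value field of that model. The premia of the maximizing lotteries fill the convex hull of $Q_t(x)$. We conclude by Proposition \ref{prop:interval}.
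\end{proof}

\begin{remark}
The first statement covers the first and the third family of Example \ref{ex:contracts} under the expected value and the variance premium principles, provided that our standing assumptions hold. It does not cover excess-of-loss reinsurance, since $z\wedge u$ is not convex in $u$. Theorem \ref{thm:main} and the second statement do cover it.
\end{remark}

\section{The role of exponential utility}\label{sec:cara}

In Subsection \ref{sub:scalar} we check that Theorem \ref{thm:main} reduces to the known scalar result when the utility is exponential. In Subsection \ref{sub:none} we show that the unconditional existence of an optimal strategy is a consequence of constant absolute risk aversion and is lost without it.

\subsection{Reduction to a scalar BSDE}\label{sub:scalar}

For a scalar process $j$, let $\widehat j_t(z)$ be its conditional expectation under $\mu$ given $\mathcal P\otimes\mathcal E$.

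\begin{corollary}\label{cor:exp}
Let $U(x)=1-e^{-\eta x}$ with $\eta>0$, and let Assumptions \ref{ass:claims}--\ref{ass:contracts} and \eqref{eq:expint} hold. Then $J^I=1-J(0)$ is the only adapted c\`adl\`ag process $j$ such that $e^{\eta P}|j|$ is dominated by a martingale, $j_T=e^{-\eta X^I_T}$, and
\begin{equation}\label{eq:scalar}
j_t-\int_0^t\max_{u\in\Theta}\Bigl\{-\eta p_s(u)\,j_{s-}-\int_E\widehat j_s(z)\bigl(e^{-\eta r_s(z,u)}-1\bigr)\nu_s(dz)\Bigr\}ds
\end{equation}
is a martingale. A strategy is optimal if and only if it attains this maximum a.e.\ for $j=J^I$, and such a strategy exists.
\end{corollary}

\begin{proof}
By the definition of the value, $J_t(x)=1-e^{-\eta x}J^I_t$. For any field of the form $W_t(x)=1-e^{-\eta x}j_t$ we have $\|W_t-1\|_{B^k_t}=(1+\eta)e^{\eta(k+P_t)}|j_t|$. So $W\in\Sc$ exactly when $e^{\eta P}|j|$ is dominated by a martingale. Moreover, $f^W_t(x,u)$ is $e^{-\eta x}$ times the expression in braces. Theorem \ref{thm:main} and the measurable maximum theorem give the result.
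\end{proof}

\begin{remark}
In the setting of \cite[Theorem 3.3]{BC}, the filtration is generated by $m$, the processes $\nu_t(E)$ and $\bar p_t$ are bounded, and $e^{-\eta X^I_T}\in L^2$. Then \eqref{eq:expint} holds, and by Remark \ref{rem:gamma} the martingale condition \eqref{eq:scalar} is their BSDE. Every square-integrable solution $(j,\Gamma)$ has $\E\sup_t|j_t|<+\infty$, so it lies in the uniqueness class of Corollary \ref{cor:exp}. Conversely, $J^I$ is a nonnegative submartingale with terminal value in $L^2$, so both $J^I$ and its martingale part are square-integrable. Their theorem is thus a special case of Theorem \ref{thm:main}.
\end{remark}

\subsection{Existence of an optimal strategy for arbitrary contracts}\label{sub:none}

\begin{theorem}\label{thm:cara}
Let $U\in C^2(\R)$ with $U'>0$, and put $A=-U''/U'$. The following are equivalent.
\begin{enumerate}
\item The function $A$ is constant.
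\item An optimal strategy exists in every model that satisfies Assumptions \ref{ass:claims}--\ref{ass:U}.
\end{enumerate}
If $A$ is not constant, existence fails already in a model with proportional reinsurance, at most one claim, and bounded intensity, claim size and premia.
\end{theorem}

\begin{proof}
If $A\equiv\eta\in\R$, then $U(y+x)=e^{-\eta x}U(y)+\psi(x)$ for some function $\psi$. The same identity holds for $J_t$ and $\widehat J_t$, so $f^J_t(x,u)=e^{-\eta x}f^J_t(0,u)$. The strategy $u_t=a^J_t(0)$ satisfies \eqref{eq:max} and is optimal.

Now suppose that $A$ is not constant. We construct a model in which partial cover is too expensive, while the best rate of spending is half the price of full cover.

\emph{Step 1: wealth levels.} Choose $x_0,x_1$ with $A(x_1)<A(x_0)$. For $z>0$ put
\[
\Delta(x)=U(x+z)-U(x),\qquad A_z=-\Delta'/\Delta,\qquad\bar U=U+\tfrac12\Delta .
\]
The function $A_z$ is $C^1$, and $A_z\to A$ pointwise as $z\downarrow0$. Fix $z$ so small that $A_z(x_1)<\min\{A(x_0),A_z(x_0)\}$. The derivative $A_z'$ cannot vanish identically on the open set $\{A_z<A(x_0)\}$. Otherwise $A_z$ would be constant on the component containing $x_1$. That component would then be closed, hence equal to $\R$, contradicting $A_z(x_1)<A_z(x_0)$. We can therefore find an affine function $w\colon[0,1]\to\R$ such that
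\begin{equation}\label{eq:w}
\frac{d}{dt}A_z(w(t))>0\quad\text{on }[0,1],\qquad A_z(w(1))<A(x_0).
\end{equation}

Let $B=w([0,1])+[-1,1]$, and take $L>\max U'/\min U'$, where the extrema are over $B+[0,z]$. Define
\[
\varphi(u)=\frac{L(1-u)}{u+L(1-u)},\qquad u\in[0,1].
\]
This smooth function decreases from $1$ to $0$. For $x\in B$ and $0<u<1$, the ratio of $U(x+z(1-u))-U(x)$ to $U(x+z)-U(x+z(1-u))$ is less than $L(1-u)/u=\varphi(u)/(1-\varphi(u))$. Hence
\begin{equation}\label{eq:chord}
U(x+z(1-u))\le U(x)+\varphi(u)\Delta(x)\qquad(x\in B),
\end{equation}
with equality exactly when $u\in\{0,1\}$.

\emph{Step 2: the model.} For a small $\lambda>0$ define, on $[0,1]$,
\[
b(t)=\frac{(1-\lambda)U'(x_0)+\lambda\int_t^1\bar U'(w(s))\,ds}{\Delta(w(t))},\qquad\theta(t)=\frac{\lambda}{b(t)} .
\]
Take $T=2$ and $R=0$. There is at most one claim, and its size is $z$. Its time $T_1$ has density $\lambda$ on $(0,1]$ and is infinite with probability $1-\lambda$. The filtration is the natural one. Reinsurance is proportional, with premium
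\[
q_t(u)=\theta(t)\varphi(u)\one_{\{t\le T_1\wedge1\}} .
\]
The gross premium $c$ vanishes on $[0,1]$ and equals a bounded nonnegative $\F_1$-measurable variable on $(1,2]$. By choosing this variable and $R_0$ we can make $X^I_T$ any bounded $\F_1$-measurable variable. We arrange that
\[
X^I_T=\tfrac12\int_0^{T_1\wedge1}\theta(s)\,ds+w(T_1)\one_{\{T_1\le1\}}+x_0\one_{\{T_1>1\}} .
\]
Assumptions \ref{ass:claims}--\ref{ass:U} hold, since $X^I_T$, $P_T$ and $C_T$ are bounded.

On $[0,T_1\wedge1]$ a strategy coincides with a deterministic Borel function $u(t)$, and its later values are irrelevant. Put
\[
y(t)=\int_0^t\theta(s)\bigl(\varphi(u(s))-\tfrac12\bigr)ds .
\]
Then $\sup_t|y(t)|=O(\lambda)$ uniformly in $u$, and the expected utility is
\[
\Psi(u)=\lambda\int_0^1U\bigl(w(t)-y(t)+z(1-u(t))\bigr)dt+(1-\lambda)U(x_0-y(1)).
\]

\emph{Step 3: an upper bound.} We have $\lambda\varphi(u)=\lambda/2+b\dot y$. For small $\lambda$, \eqref{eq:chord} therefore gives
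\begin{equation}\label{eq:upper}
\Psi(u)\le\widetilde\Psi(y):=\int_0^1\bigl(\lambda\bar U(w-y)+b\,\Delta(w-y)\,\dot y\bigr)dt+(1-\lambda)U(x_0-y(1)),
\end{equation}
with equality if and only if $u\in\{0,1\}$ a.e. The integrand is affine in $\dot y$, so $\dot y$ can be eliminated as in the theory of most rapid approach paths \cite{SS}. With $H(t,y)=b(t)\int_0^y\Delta(w(t)-s)\,ds$ we obtain
\begin{gather*}
\widetilde\Psi(y)=\int_0^1\ell(t,y(t))\,dt+\ell_1(y(1)),\\
\ell(t,y)=\lambda\bar U(w(t)-y)-\partial_tH(t,y),\qquad\ell_1(y)=(1-\lambda)U(x_0-y)+H(1,y).
\end{gather*}
By the definition of $b$,
\begin{gather*}
\partial_y\ell(t,0)=-\lambda\bar U'(w(t))-\frac{d}{dt}\bigl(b(t)\Delta(w(t))\bigr)=0,\\
\ell_1'(0)=-(1-\lambda)U'(x_0)+b(1)\Delta(w(1))=0 .
\end{gather*}
The second derivatives are
\begin{gather*}
\partial_y^2\ell(t,y)=\lambda\bar U''(w(t)-y)+\partial_t\bigl(b(t)\Delta'(w(t)-y)\bigr),\\
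\ell_1''(y)=(1-\lambda)U''(x_0-y)-b(1)\Delta'(w(1)-y).
\end{gather*}
They are jointly continuous in $(\lambda,t,y)$. At $\lambda=y=0$ they equal, respectively,
\[
-U'(x_0)\frac{d}{dt}A_z(w(t))\qquad\text{and}\qquad U'(x_0)\bigl(A_z(w(1))-A(x_0)\bigr).
\]
Both are negative by \eqref{eq:w}. For small $\lambda$, the functions $\ell(t,\cdot)$ and $\ell_1$ are thus strictly concave on an interval around $0$ that contains all attainable values of $y$. Consequently $\widetilde\Psi(y)\le\widetilde\Psi(0)$, with equality only if $y\equiv0$.

\emph{Step 4: the supremum is not attained.} Let $u_N$ take the values $0$ and $1$ alternately, on consecutive intervals of length $1/N$. Then \eqref{eq:upper} is an equality, and the corresponding functions $y$ tend to zero uniformly. So $v^*=\widetilde\Psi(0)$. An optimal strategy would need $y\equiv0$, that is, $\varphi(u)=\frac12$ a.e. It would also need equality in \eqref{eq:upper}, that is, $\varphi(u)\in\{0,1\}$ a.e. These requirements are incompatible.
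\end{proof}

\begin{remark}
The equivalence in Theorem \ref{thm:cara} refers to the class of models of Section \ref{sec:form}, which is larger than that of \cite{BC}. The model in the proof lies outside their class: for instance, its intensity vanishes after the first claim.
\end{remark}

\section{Conclusions}

The BSDE description of optimal reinsurance under partial information does not depend on exponential utility. For a semiconvex utility on the real line that satisfies Assumption \ref{ass:U}, the value field is the only solution of \eqref{eq:BSDE} in $\Sc$, and the optimal strategies are exactly those that maximize the driver along their own balance. What does depend on constant absolute risk aversion is the existence of an optimal strategy for arbitrary contracts and premia. For other utilities, existence is restored by concavity of the utility together with convexity of the contracts, or by lotteries between two contracts. Concave kinks, utilities on a half-line and investment in a risky asset would require further arguments.

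\appendix
\section{Semiconvex functions}

The following facts are standard (see \cite{CaSi}). We prove them in the form used above.

\begin{lemma}\label{lem:A}
Let $\phi$ be semiconvex.
\begin{enumerate}
\item The left derivative $\partial^-\phi$ exists everywhere, and if $[y-h,y+h]\subseteq B$ then
\begin{equation}\label{eq:A}
\phi[y-h,y]-\kappa(\phi,B,h)\le\partial^-\phi(y)\le\phi[y,y+h]+\kappa(\phi,B,h).
\end{equation}
\item The function $\partial^-\phi$ is lower semicontinuous and left-continuous.
\item Let $\phi_j$ be semiconvex functions converging locally uniformly to $\phi$, and suppose that $\sup_j\kappa(\phi_j,B,h)\to0$ as $h\downarrow0$, for every $B$. If $\phi$ is differentiable at $y$ and $y_j\to y$, then $\partial^-\phi_j(y_j)\to\phi'(y)$.
\item If $\phi$ is also concave, then it is $C^1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For $y-h<x<y$, the slope $\phi[y-h,y]$ is a convex combination of $\phi[y-h,x]$ and $\phi[x,y]$. By the definition of $\kappa$,
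\[
\phi[y-h,y]-\kappa(\phi,B,h)\le\phi[x,y]\le\phi[y,y+h]+\kappa(\phi,B,h).
\]
In the first inequality, take the lower limit as $x\uparrow y$ and then the upper limit as $h\downarrow0$. This shows that the left derivative exists, and \eqref{eq:A} follows.

(2) Take $B=[y-2,y+2]$ and $h\le1$. By \eqref{eq:A}, $\liminf_{x\to y}\partial^-\phi(x)\ge\phi[y-h,y]-\kappa(\phi,B,h)$. Letting $h\downarrow0$ gives lower semicontinuity. For $x<y$ close to $y$, \eqref{eq:A} also gives $\partial^-\phi(x)\le\phi[x,y]+\kappa(\phi,B,y-x)$. The right side tends to $\partial^-\phi(y)$ as $x\uparrow y$.

(3) Apply \eqref{eq:A} to $\phi_j$ at $y_j$. Let $j\to\infty$ and then $h\downarrow0$.

(4) By \eqref{eq:A}, the left derivative is at most the right derivative. Concavity gives the opposite inequality, and a differentiable concave function is $C^1$.
\end{proof}

\end{document}
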